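# Do Convex Optimization Curves Lead to the Minimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a smooth convex function has a convex optimization curve, provided that the step size is not too large. We study the converse question: if *all* the optimization curves of a smooth coercive function are convex, must they descend to its minimal value? The answer depends on how the order of differentiability compares with the dimension. It is positive in the plane, and for $C^d$ functions on $\mathbb R^d$. However, for every $k$ we construct a $C^k$ function with an $L$-Lipschitz gradient whose curves are convex for all step sizes below $2/L$, and on which gradient descent converges to suboptimal values from an open set of initial points. Moreover, no algorithm minimizes such functions with a polynomial number of queries whose degree is independent of the dimension. For $C^\infty$ functions, where convergence is guaranteed, we show that gradient flow has no dimension-free polynomial rate.

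## 1 Introduction

Given $f:\mathbb R^d\to\mathbb R$, a point $x_0$ and a step size $\eta>0$, gradient descent computes
$$x_{n+1}=x_n-\eta\nabla f(x_n).$$
Its *optimization curve* $n\mapsto f(x_n)$ is *convex* if the decrements $f(x_n)-f(x_{n+1})$ are non-increasing. Barzilai, Shamir and Zamani (2025) proved that this holds when $f$ is convex and $L$-smooth and $\eta\le1.75/L$, that the threshold is sharp, and that the curves of gradient flow are convex as well. Le (2025) localized the smoothness assumption and considered inexact gradients. The appeal of a convex curve is that it never plateaus and then drops, so one may stop once it flattens.

A user who stops at that point also hopes to be near the minimal value. Our question is whether this follows from the shape of the curves alone. A single curve says little about $f$, so we assume that the curve is convex from *every* initial point. For gradient flow on a $C^2$ function, this means
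$$Q_f(x):=\nabla^2f(x)[\nabla f(x),\nabla f(x)]\ge0\qquad\text{for all }x,$$
because the second derivative of the curve is $2Q_f$. On the line this is equivalent to convexity of $f$. In higher dimensions it is weaker.

**Example 1.** The function $f(u,v)=\frac12u^2v^2$ is minimized on the union of the two axes, so it is not convex. Nevertheless, $Q_f=u^2v^6+4u^4v^4+u^6v^2\ge0$.

The assumption is still strong. For instance, it rules out strict saddle points, since a trajectory that leaves one must speed up. One might therefore expect it to replace convexity as a condition for global convergence.

We show that this is only partly true. For a coercive $L$-smooth function with convex curves, the critical values form an interval. So whenever Sard's theorem applies, every stationary point is a global minimum (Theorem 1). Our main result is that no fixed order of differentiability suffices in all dimensions (Theorem 2). The counterexample has a fractal set of stable stationary points, on which it takes every value above its minimum. Its curves are convex for all $\eta\in(0,2/L)$, which is more than convexity of $f$ would guarantee. It also gives a lower bound of $\epsilon^{-a}$ queries, with $a$ arbitrarily large, for every randomized algorithm (Theorem 3). Finally, on $C^\infty$ functions with convex curves and a unique stationary point, the worst-case error of gradient flow decays more slowly than any power of time (Theorem 4).

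We know of no earlier study of this question. Boulmezaoud, Cieutat and Daniilidis (2018) proved a different converse: a $C^2$ function that is bounded below is convex if $\|\nabla f\|^2$ is convex. The operator $Q$ is the infinity Laplacian, and non-constant $C^2$ solutions of the *equation* $Q_f=0$ have no stationary points (Aronsson, 1968; Yu, 2006). Functions that are non-constant on a connected set of stationary points go back to Whitney (1935), and Ríos-Zertuche (2020) adapted his example to the subgradient method. Stable equilibria that are not local minima appear in Absil and Kurdyka (2006). These examples do not constrain the shape of the curves.

That constraint is the main difficulty. On a compact set without stationary points, it can be enforced by composing $f$ with a steep exponential, but this cost compounds over the scales of a fractal. We avoid compounding by winding a valley into new coordinates at each scale. The use of helices follows Nash (1954), and the reuse of coordinates after many scales follows Assouad (1983).

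## 2 Preliminaries

A function is *$L$-smooth* if its gradient is $L$-Lipschitz, and *coercive* if its sublevel sets are bounded. A *critical value* is a value taken at a stationary point. Derivatives are measured in operator norm. We write $\lesssim$ and $\asymp$ for bounds up to constants, and $x^{(1)}$ for the first coordinate of $x$. We fix a non-decreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Definition 1.** A function $F$ is *$c$-decelerating* on a set if $Q_F\ge c\|\nabla F\|^2$ there.

This property survives small perturbations. Suppose that it holds at a point where $\|\nabla^2F\|\le B$, and let $\varepsilon\le\frac12$. Expanding $Q_{F+h}$ shows that at this point,
$$\|\nabla h\|\le\varepsilon\|\nabla F\|,\quad\|\nabla^2h\|\le\varepsilon B\quad\Longrightarrow\quad F+h\text{ is }(c-O(\varepsilon B))\text{-decelerating}.\tag{1}$$
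It is also preserved by *magnification* by a factor $\lambda$, which replaces $F$ by $\lambda^2F(\cdot/\lambda)$ and a curve $\gamma$ by $\lambda\gamma(\cdot/\lambda)$. Magnification does not change bounds on the Hessian.

**Lemma 1.** *Let $F$ have a Lipschitz gradient and vanish on its set $K$ of stationary points. Suppose that $F$ is $C^2$ and $c$-decelerating outside $K$, with $c>0$. Then $K$ is non-empty and connected, and*
$$\|\nabla F(x)\|\ge c\operatorname{dist}(x,K),\qquad\frac c2\operatorname{dist}(x,K)^2\le F(x)\le\frac1{2c}\|\nabla F(x)\|^2.$$

*Proof.* Along gradient flow, $(\|\nabla F\|^2)'=-2Q_F\le-2c\|\nabla F\|^2$. So the trajectory from $x$ has length at most $\|\nabla F(x)\|/c$ and converges to a point of $K$, locally uniformly in $x$. This gives the first inequality and shows that $K$ is a continuous image of the whole space. Next, $F(x)=\int_0^\infty\|\nabla F\|^2dt\le\|\nabla F(x)\|^2/(2c)$. Hence $\sqrt F$ decreases by at least $\sqrt{c/2}$ per unit length of the trajectory, which gives the remaining inequality. ∎

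## 3 Gradient Descent

We begin with the positive result.

**Theorem 1.** *Let $f:\mathbb R^d\to\mathbb R$ be coercive and $L$-smooth. Suppose that for some $\eta\in(0,2/L)$, the optimization curve is convex from every initial point. Then the critical values of $f$ form an interval. If $d\le2$ or $f\in C^d$, then every stationary point is a global minimum, and $f(x_n)\to\min f$ for every $x_0$.*

*Proof.* The decrement $\Delta(x)=f(x)-f(x-\eta\nabla f(x))$ is at least $\eta(1-\eta L/2)\|\nabla f(x)\|^2$. Let $v>\min f$ be a non-critical value. By compactness, there is $\delta>0$ such that $\Delta\ge\delta$ on $\{v\le f\le v+\delta\}$.

Let $W$ be the set of initial points whose curve eventually drops below $v$. It is open and non-empty. If $f(x_n)\ge v>f(x_{n+1})$, then $\Delta(x_n)\ge\delta$, whether or not $f(x_n)\le v+\delta$. By convexity, all earlier decrements are also at least $\delta$. Thus every $x_0\in W$ satisfies $f(x_n)<v$ for all $n>(f(x_0)-v)/\delta$.

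By continuity, a trajectory starting in the closure of $W$ has $f(x_n)\le v$ for some $n$, and then $f(x_{n+1})<v$. So $W$ is closed, and $W=\mathbb R^d$. Hence there is no critical value above $v$, which proves the first claim.

The critical values have measure zero if $f\in C^d$ (Sard, 1942), or if $d\ge2$ and the derivatives of order $d-1$ are Lipschitz (Bates, 1993). In these cases the interval is $\{\min f\}$. Finally, the iterates are bounded and $\nabla f(x_n)\to0$, so $\lim f(x_n)$ is a critical value. ∎

The next theorem shows that the required order of differentiability must grow with the dimension.

**Theorem 2.** *For every $k\ge1$ and $L>0$ there exist $d$ and a coercive $L$-smooth function $f\in C^k(\mathbb R^d)$, with $\min f=0$, such that:*

1. *The optimization curve is convex for every initial point and every $\eta\in(0,2/L)$.*
2. *For all $0<v<v'$ there is a non-empty open set of initial points from which gradient descent, with any such step size, converges to a point whose value lies in $(v,v')$.*

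The geometric part of the proof is the following lemma, proved in Appendices A and B.

**Lemma 2.** *For all integers $k_0\ge4$ and $\beta\ge2$ there exist $d$, a closed set $K\subset\mathbb R^d$ within bounded distance of the first axis, a function $G:\mathbb R^d\to\mathbb R$ with a Lipschitz gradient, and a surjection $\xi:K\to\mathbb R$ with the following properties, where $r=\operatorname{dist}(\cdot,K)$.*

1. *We have $G\asymp r^2$ and $\|\nabla G\|\asymp r$. Outside $K$, the function $G$ is $C^\infty$ and $\frac18$-decelerating, and $\|D^iG\|\lesssim r^{2-i}$ for $i\le k_0$.*
2. *On $K$, we have $|\xi(x)-x^{(1)}|\lesssim1$ and $|\xi(x)-\xi(x')|\lesssim\min\{\|x-x'\|^\beta,\|x-x'\|\}$.*

Fix an integer $q\ge1$, and apply Lemma 2 with $k_0=2q+2$ and any $\beta\ge2q$. In the rest of this section, constants may depend on these choices. Call $h:\mathbb R^d\to\mathbb R$ *admissible* if it is $C^\infty$ outside $K$ and
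$$\|D^ih\|\le r^{-i}\min\{r^{2q},r\}\quad\text{outside }K,\text{ for }1\le i\le k_0,$$
$$|h(x)-h(p)|\le\|x-p\|^{2q}\quad\text{for }p\in K,\ \|x-p\|\le1.$$
Let $\varphi(u)=u^q/(1+u)^{q-1}$, which is convex and increasing on $[0,\infty)$.

**Lemma 3.** *There are $\varepsilon,L,C>0$ such that for every admissible $h$, the function $f=\varphi(G)+\varepsilon h$ is $L$-smooth and $C^{2q-1}$, and its set of stationary points is $K$. For every $x_0$ and $\eta\in(0,2/L)$, the optimization curve is convex and $\sum_n\|x_{n+1}-x_n\|\le Cr(x_0)$.*

*Proof.* Put $\mu=\min\{1,r\}^{2q-2}$, so that $\varphi'(G)\asymp\mu$. Outside $K$,
$$Q_{\varphi(G)}=\varphi'(G)^3Q_G+\varphi'(G)^2\varphi''(G)\|\nabla G\|^4\gtrsim\mu\|\nabla(\varphi\circ G)\|^2.$$
For small $\varepsilon$, the chain rule and (1) therefore give
$$\|\nabla f\|\asymp\mu r,\qquad\|D^if\|\lesssim\mu r^{2-i}\quad(1\le i\le k_0),\qquad Q_f\gtrsim\mu\|\nabla f\|^2.\tag{2}$$
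Also $f(x)-f(p)=O(\|x-p\|^{2q})$ near each $p\in K$. By induction, the derivatives of orders $1,\dots,2q-1$ exist, vanish on $K$ and are continuous. The gradient vanishes on $K$ and has a bounded derivative elsewhere, so it is Lipschitz.

Let $x_0\notin K$, and evaluate $r$, $\mu$ and $g=\nabla f$ at $x_0$. If $\eta$ is below a small constant, then $x_1$ and $x_2$ lie within distance $r/2$ of $x_0$. On this ball, $\|\nabla^2f\|\lesssim\mu$ and $\|g\|\,\|D^3f\|\lesssim\mu^2$. Taylor's theorem gives
$$f(x_{n+1})-f(x_n)=-\eta\|\nabla f(x_n)\|^2+\tfrac12\eta^2Q_f(x_0)+O(\eta^3\mu^2\|g\|^2)\qquad(n=0,1),$$
$$\|\nabla f(x_1)\|^2=\|g\|^2-2\eta Q_f(x_0)+O(\eta^2\mu^2\|g\|^2).$$
Consequently,
$$f(x_2)-2f(x_1)+f(x_0)=2\eta^2Q_f(x_0)+O(\eta^3\mu^2\|g\|^2).$$
By (2) and $\mu\le1$, this is non-negative for all $\eta$ below a constant $\eta_0$. Since $x_0$ is arbitrary, the curves are convex.

For small $\varepsilon$ we also have $\langle\nabla G,\nabla f\rangle\gtrsim r\|\nabla f\|$. After decreasing $\eta_0$, it follows that $G(x_0)-G(x_1)\gtrsim r\|x_1-x_0\|$. Hence $\sqrt{G(x_0)}-\sqrt{G(x_1)}\gtrsim\|x_1-x_0\|$, and summing gives the bound on the length. Take $L$ larger than both $2/\eta_0$ and the Lipschitz constant of $\nabla f$. ∎

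*Proof of Theorem 2.* Take $q=k$. We use Whitney's extension operator $\mathcal E$ (Stein, 1970, Chapter VI, §2.2). For $u:K\to\mathbb R$ and $x\notin K$, the value $\mathcal Eu(x)$ is a convex combination of boundedly many values of $u$, taken at points within distance $O(r(x))$ of $x$. The weights are $C^\infty$, and their derivatives of order $i$ are $O(r^{-i})$. So if $u$ is a Lipschitz function of $\xi$, then for $1\le i\le k_0$ and $p\in K$,
$$\|D^i\mathcal Eu\|\lesssim r^{-i}\min\{r^\beta,r\},\qquad|\mathcal Eu(x)-u(p)|\lesssim\min\{\|x-p\|^\beta,\|x-p\|\}.\tag{3}$$

Let $h_0=\mathcal Eu$ with $u=\operatorname{dist}(\xi,[0,1])$. A small multiple of $h_0$ is admissible, so Lemma 3 applies to $f=\varphi(G)+ch_0$ for some $c>0$. This function is non-negative, and $f(K)=[0,\infty)$. On a sublevel set, $r$ and $h_0$ are bounded. By (3) and Lemma 2, so is $x^{(1)}$, and thus $f$ is coercive.

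Choose $p\in K$ with $f(p)\in(v,v')$. By Lemma 3, the iterates converge to a point within distance $(C+1)\|x_0-p\|$ of $p$. So a small ball around $p$ satisfies the second claim. Multiplying $f$ by a constant gives any prescribed $L$. ∎

Adding $\frac L2w^2$ in a new coordinate $w$ preserves both claims and makes $L$ the exact smoothness constant. When $k=1$, the proof of Lemma 3 shows that the iterates converge geometrically. The user then sees a convex curve that converges at a linear rate to the wrong value.

Changing the algorithm does not remove the difficulty. A *local oracle* is one whose answer at $x$ is the same for any two functions that agree near $x$. For example, it may return the value and all existing derivatives.

**Theorem 3.** *For every $k\ge1$ and $a>0$ there exist $d,L,R$ such that the following holds for all small $\epsilon>0$. Consider the coercive $L$-smooth functions in $C^k(\mathbb R^d)$ that have a minimizer of norm at most $R$, and whose optimization curves are all convex for every $\eta\in(0,2/L)$. A randomized algorithm that finds an $\epsilon$-optimal point of each such function with probability at least $\frac12$ needs at least $\epsilon^{-a}$ queries to a local oracle in the worst case.*

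*Proof.* Take $q=k$ and $\beta>2qa$. For small $\delta>0$ and $1\le j\le J=\lfloor\delta^{-\beta}/3\rfloor$, define
$$b_j=\delta^{2q}\,\chi\!\left(2-2\,|\delta^{-\beta}\mathcal E\xi-3j|\right)\chi\!\left(2-G/\delta^2\right).$$
The supports of these functions are disjoint and lie in a fixed ball, and $r\lesssim\delta$ on them.

By (3), the derivatives of order $i\ge1$ of the first cutoff are $O(r^{-i}(r/\delta)^\beta)$ there. Those of the second are $O(r^{-i})$ and vanish unless $r\asymp\delta$. Thus $\|D^ib_j\|\lesssim r^{2q-i}$. We also have $|b_j(x)-b_j(p)|\lesssim\|x-p\|^{2q}$ for $p\in K$. This is immediate if $\|x-p\|\gtrsim\delta$, and otherwise the second cutoff equals $1$ and (3) applies.

Hence Lemma 3 applies to $f_j=\varphi(G)+c(h_0-b_j)$, with $c>0$ independent of $j$ and $\delta$. Outside the support of $b_j$, this function equals $f_0=\varphi(G)+ch_0\ge0$. Since $\xi$ takes the value $3j\delta^\beta\in[0,1]$, we have $\min f_j\le-c\delta^{2q}$. Choose $\delta$ so that $c\delta^{2q}=2\epsilon$. Then every $\epsilon$-optimal point of $f_j$ lies in the support of $b_j$.

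Fix the random seed of an algorithm that makes $n$ queries, and run it on $f_0$. Its queries and output meet at most $n+1$ supports. For every other $j$, it behaves identically on $f_j$ and fails. Averaging over the seed and over $j$ gives $n+1\ge J/2\asymp\epsilon^{-\beta/(2q)}$. ∎

In particular, no upper bound of the form $C(d,L,R)\,\epsilon^{-a}$ holds with $a$ independent of $d$. For convex functions, gradient descent achieves $a=1$.

## 4 Gradient Flow

We now consider the flow $x'(t)=-\nabla f(x(t))$, whose optimization curve is $t\mapsto f(x(t))$. Theorems 1 and 2 carry over. In the first, the decrement is replaced by $\|\nabla f\|^2$. In the second, convexity follows from (2), and the bound on the length follows from $\langle\nabla G,\nabla f\rangle\gtrsim r\|\nabla f\|$.

Thus gradient flow minimizes every coercive $L$-smooth $C^\infty$ function with convex curves. On convex functions its error is $O(1/t)$ in any dimension. Here no such guarantee is possible.

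**Theorem 4.** *For every $a>0$ and every sufficiently large $t$, there is a coercive $1$-smooth function $f\in C^\infty(\mathbb R^d)$, with $d=O_a(\log t)$, such that:*

1. *All its gradient flow optimization curves are convex, and it has a unique stationary point $x^*$.*
2. *For some $x(0)$ with $\|x(0)-x^*\|\le1$, we have $f(x(t))-f(x^*)\ge t^{-a}$.*

The proof, in Appendix C, stops the construction after finitely many scales and tilts the resulting valley.

## 5 Conclusion and Discussion

Convexity of all optimization curves forces a coercive smooth function to have either a single critical value or a whole interval of them. Sard's theorem excludes the second possibility when the function is differentiable enough for its dimension. We showed that this possibility does occur for every finite order of differentiability. The property also gives no dimension-free polynomial rate for gradient flow, even when it guarantees convergence.

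The dimension in Theorem 2 is very large, and we have not tried to reduce it. Theorem 1 shows that it must exceed $\max\{2,k\}$, and we do not know whether an $L$-smooth counterexample exists in $\mathbb R^3$. We also leave open whether $C^\infty$ functions with convex curves admit a uniform rate in each fixed dimension, and whether Theorem 4 holds for gradient descent.

## References

- P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 55, 2006.
- G. Aronsson. On the partial differential equation $u_x^2u_{xx}+2u_xu_yu_{xy}+u_y^2u_{yy}=0$. *Arkiv för Matematik*, 7, 1968.
- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111, 1983.
- G. Barzilai, O. Shamir and M. Zamani. Are convex optimization curves convex? *Transactions on Machine Learning Research*, 2025. arXiv:2503.10138.
- S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.*, 117, 1993.
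- T. Boulmezaoud, P. Cieutat and A. Daniilidis. Gradient flows, second-order gradient systems and convexity. *SIAM J. Optim.*, 28, 2018.
- Le Duc Hieu. Convexity of optimization curves: local sharp thresholds, robustness impossibility, and new counterexamples. arXiv:2509.08954, 2025.
- J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60, 1954.
- R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.
- A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.*, 48, 1942.
- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1, 1935.
- Y. Yu. A remark on $C^2$ infinity-harmonic functions. *Electron. J. Differential Equations*, No. 122, 2006.

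## Appendix A: Lengthening a Valley

Fix $k_0\ge4$. A constant is *absolute* if it depends only on $k_0$ and $\chi$. No constant in this appendix depends on the dimension $n$.

A unit-speed $C^\infty$ curve $\gamma:\mathbb R\to\mathbb R^n$ is *$A$-regular* if
$$\|\gamma^{(i)}\|\le A\quad(2\le i\le k_0),\qquad\|\gamma(s)-\gamma(s')\|\ge\min\{|s-s'|,1\}/A.$$
Within a distance of the curve that depends only on $A$, each $x$ has a unique nearest point $\gamma(s(x))$. The first three derivatives of $s(x)$ are bounded there in terms of $A$, and $\nabla s=\gamma'$ on the curve. Indeed, the second condition confines the nearest point to a short arc, on which the squared distance is strongly convex. The implicit function theorem then applies to $\langle x-\gamma(s),\gamma'(s)\rangle=0$.

**Definition 2.** A pair $(F,\gamma)$ with $F\in C^\infty(\mathbb R^n)$ is a *valley* with constants $A,B$ and *core* $\ell\in[1,\infty]$ if:

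- **(V1)** $\gamma$ is $A$-regular.
- **(V2)** $F$ is $\frac12$-decelerating, $\|\nabla^2F\|\le B$, and its stationary set is $\gamma(\mathbb R)$, on which $F=0$.
- **(V3)** $\|D^3F\|\le A$ within distance $1/A$ of $\gamma$. For $|s|\le\ell$, the matrix $\nabla^2F(\gamma(s))$ is the orthogonal projection onto $\gamma'(s)^\perp$.

The zero function on $\mathbb R$ with $\gamma(s)=s$ is a valley with any core, which we call the *trivial valley*. For an integer $m$, put $T=(\sum_{l=0}^m4^l)^{1/2}\ge2^m$. The next lemma stretches a valley by a factor exponential in $m$, at the cost of a change of scale polynomial in $m$.

**Lemma 4.** *There is an absolute constant $A$ such that for every large $m$ there is $B=B(m)$ with the following property. Take a valley in $\mathbb R^n$ with constants $A,B$ and core $\ell_0$. Let $(F,\gamma)$ be its magnification by $m^3$, and let $\ell=m^3\ell_0$. Then (5) and (7) below define a valley $(F_+,\gamma_+)$ in $\mathbb R^n\times\mathbb C^m$, with the same constants $A,B$ and with core $T\ell/4$.*

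*Proof.* **Step 1: A family of helices.** For $\tau\in[0,m]$, let
$$\zeta(\tau,\sigma)=\left(\chi(\tau-l+1)\,e^{\mathrm i2^l\sigma}\right)_{l=1}^m,\qquad H_\tau(\sigma)=(\sigma,\zeta(\tau,\sigma)).$$
Thus $H_0$ is a line, $H_m$ has speed $T$, and $\|\partial_\tau H_\tau\|\lesssim1$.

Consider more generally $H(\sigma)=H_{\tau(\sigma)}(\sigma)$, where the first $k_0$ derivatives of $\tau(\cdot)$ are bounded by $1$. Fix $\sigma$ and let $j=\lfloor\tau(\sigma)\rfloor$. On $[\sigma-1,\sigma+1]$, the amplitudes equal $1$ for $l\le j-1$ and $0$ for $l\ge j+3$. So $\|H'\|\asymp2^j$ and $\|H^{(i)}\|\lesssim2^{ij}$ there. Moreover,
$$\|H(\sigma)-H(\sigma')\|\gtrsim\min\{1,2^j|\sigma-\sigma'|\}.$$
If $|\sigma-\sigma'|\ge\frac12$ or $j\le1$, this follows from the real coordinate. Otherwise it follows from the largest $l\le j-1$ with $2^l|\sigma-\sigma'|\le1$.

Hence $H$, parametrized by arc length, is regular with an absolute constant. The same argument applies if its real coordinate is replaced by a $2$-regular curve.

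It follows that for an absolute $\rho_0\le1$, each point $p$ within distance $\rho_0$ of $H_\tau$ has a unique nearest point $H_\tau(\sigma(\tau,p))$. Let $w(\tau,p)=p-H_\tau(\sigma(\tau,p))$. The implicit function theorem, in the parameter $2^j\sigma$, bounds the first three derivatives of $w$ in $(\tau,p)$ by an absolute constant $C_0$. Set $\rho_1=\min\{\rho_0/4,1/(8C_0)\}$.

**Step 2: A substitute for the distance.** Let $X_\tau(p)$ be the vector $(\partial_\tau H_\tau)(\sigma(\tau,p))$ multiplied by $\chi(2-2\|w\|/\rho_0)$, extended by zero. Let $\Theta_\tau$ be the flow of this field, with $\Theta_0$ the identity. Since $\partial_\tau\frac12\|w\|^2=-\langle w,\partial_\tau H_\tau\rangle$ and $\nabla_p\frac12\|w\|^2=w$, the flow preserves the distance to $H_\tau$ whenever it is below $\rho_0/2$.

Write $p=(s,z)$ and $b=\sqrt m+1$. Let $\rho(\tau,p)$ be the norm of the $\mathbb C^m$-component of $\Theta_\tau^{-1}(p)$. Then:

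- $\rho=\operatorname{dist}(p,H_\tau)=\|w\|$ whenever $\rho$ or this distance is at most $\rho_1$.
- $\rho=\|z\|$ if $\tau=0$ or $\|z\|\ge b$, and $\rho\le b$ if $\|z\|\le b$.
- Where $\rho>0$, we have $\nabla_p\rho\ne0$ and $|\partial_\tau\rho|=|\langle X_\tau,\nabla_p\rho\rangle|\lesssim\|\nabla_p\rho\|$.

The function $\rho$ is periodic in $s$. By compactness, its first two derivatives and $1/\|\nabla_p\rho\|$ are bounded on $\{\rho_1\le\rho\le b\}$ in terms of $m$.

For a large $\lambda=\lambda(m)$, choose a $C^\infty$ function $\psi$ on $[0,\infty)$ and a constant $M\ge1$ such that $\psi''\ge1$ everywhere and
$$\begin{aligned}&\psi(u)=u^2/2\ \text{ on }[0,\rho_1/2],&&\psi''\ge\psi'/\rho_1\ \text{ on }[0,\rho_1],\\&\psi'\ge\lambda,\ \ \psi''\ge\lambda\psi'\ \text{ on }[\rho_1,b],\qquad&&\psi'(u)=Mu\ \text{ on }[b+1,\infty).\end{aligned}\tag{4}$$
It suffices to let $\psi'$ grow quickly enough on $[\rho_1/2,b]$, and then to take $M$ large.

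**Step 3: The new function.** By Lemma 1, the set $\{F\le3m^4\}$ lies within distance $4m^2$ of $\gamma$. Because of the magnification, $s(x)$ is defined there when $m$ is large. Put
$$\begin{gathered}\tau(x)=m\,\chi\!\left(2-\frac{4|s(x)|}\ell\right)\chi\!\left(2-\frac{F(x)}{m^4}\right),\qquad\Lambda(x,z)=(\tau(x),s(x),z),\\\hat\rho=\rho\circ\Lambda,\qquad F_+(x,z)=F(x)+\psi(\hat\rho(x,z)).\end{gathered}\tag{5}$$
For $x$ outside $S=\{F\le2m^4,\ |s(x)|\le\ell/2\}$, we set $\tau=0$ and $\hat\rho=\|z\|$. Then $F_+$ is $C^\infty$. Informally, the descent of $F$ acts as a slow clock, which winds the line into the helix.

For $x\in S$, write $g=\nabla F(x)$. After magnification, $D^3F$ and $\nabla^2s$ are $O(m^{-3})$ near the curve. So $\nabla^2F(x)$ is within $O(1/m)$ of the normal projection at $\gamma(s(x))$, and $\nabla s(x)$ is within $O(1/m)$ of the tangent. Also $g$ equals $x-\gamma(s(x))$ up to a relative error $O(1/m)$. Differentiating $\tau$ as well, we obtain
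$$\begin{gathered}\|g\|\lesssim m^2,\qquad\nabla^2F[g,g]=(1+O(1/m))\|g\|^2,\qquad|\langle\nabla s,g\rangle|\lesssim\|g\|/m,\\\|\nabla^2F\,\nabla s\|+\|\nabla\tau\|\lesssim1/m,\qquad\|D^2\Lambda\|\lesssim m^{-3}.\end{gathered}\tag{6}$$
These constants may depend on $A$, but not on $B$ or $m$.

In particular, $\|\nabla^2F_+\|$ is bounded on $S\times\mathbb C^m$ independently of $B$. Elsewhere the Hessian is block diagonal, with blocks $\nabla^2F$ and the Hessian of $\psi(\|z\|)$. So a large enough bound $B=B(m)$ passes from $F$ to $F_+$.

**Step 4: Deceleration.** If $x\notin S$ or $\hat\rho>b$, then locally $F_+=F+\psi(\|z\|)$, and $Q_{F_+}=Q_F+\psi''\psi'^2\ge\frac12\|\nabla F_+\|^2$. By continuity, it remains to consider $x\in S$ and $0<\hat\rho\le b$.

Regard $F$ as a function of $(x,z)$. Put $\nu=\nabla\hat\rho$ and $v=\nabla F_+=g+\psi'\nu$. Step 2 and (6) give $\|\nu\|=(1+O(1/m))\|\nabla_p\rho\|$. We have
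$$Q_{F_+}=\nabla^2F[v,v]+\psi''\langle\nu,v\rangle^2+\psi'\,\nabla^2\hat\rho[v,v].$$

Suppose first that $\hat\rho\ge\rho_1$. Then $\|g\|$, $\|\nu\|$, $1/\|\nu\|$ and $\|\nabla^2\hat\rho\|$ are bounded independently of $\lambda$, while $\psi'\ge\lambda$. For large $\lambda$ we get $\|v\|\le C_m\psi'$ and $\langle\nu,v\rangle\ge\psi'/C_m$. By (4),
$$Q_{F_+}\ge(\lambda/C_m'-C_m')\psi'^3\ge\|v\|^2>0,$$
where $C_m,C_m'$ do not depend on $\lambda$. This fixes $\lambda$.

Suppose now that $\hat\rho\le\rho_1$, so that $\|\nabla_p\rho\|=1$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $\psi$. By (6), we have $\|D\Lambda\,g\|+|\langle\nu,g\rangle|\lesssim\|g\|/m$ and $\|\nabla^2F\,\nu\|\lesssim1/m$. Hence
$$\|v\|^2=(1+o(1))(\|g\|^2+\psi'^2),\qquad\nabla^2F[v,v]\ge(1-o(1))\|g\|^2-o(1)\psi'^2.$$
Since $\hat\rho=\|w\circ\Lambda\|$ and the norm is convex,
$$\nabla^2\hat\rho[v,v]\ge-C_0\left(\|D\Lambda\,v\|^2+\|D^2\Lambda[v,v]\|\right).$$
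There are two cases.

- If $\psi'\le m^{-3/4}\|g\|$, then $\psi'\nabla^2\hat\rho[v,v]\ge-O(m^{-9/4})\|g\|^3\ge-O(m^{-1/4})\|g\|^2$. So $Q_{F_+}\ge(1-o(1))\|v\|^2$.
- Otherwise, $\langle\nu,v\rangle=(1+o(1))\psi'$, $\|D\Lambda\,v\|\le(1+o(1))\psi'$ and $\|D^2\Lambda[v,v]\|=o(1)\psi'^2$. By (4) and the choice of $\rho_1$, we get $\psi'\nabla^2\hat\rho[v,v]\ge-2C_0\psi'^3\ge-\frac14\psi''\psi'^2$. So $Q_{F_+}\ge(\frac34-o(1))\|v\|^2$.

Thus $F_+$ is $\frac12$-decelerating.

**Step 5: The new curve.** Step 4 also shows that $\nabla F_+=0$ exactly when $\nabla F=0$ and $\hat\rho=0$. These points form the curve
$$\sigma\mapsto\big(\gamma(\sigma),\ \zeta(m\chi(2-4|\sigma|/\ell),\sigma)\big),\tag{7}$$
on which $F_+=0$. This proves (V2). Let $\gamma_+$ be its arc length parametrization from $\sigma=0$. For large $m$, the curve $\gamma$ is $2$-regular and the first $k_0$ derivatives of $m\chi(2-4|\sigma|/\ell)$ are bounded by $1$. By Step 1, $\gamma_+$ is regular with an absolute constant.

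Within a small absolute distance of $\gamma_+$, we have $\tau=m\chi(2-4|s|/\ell)$ and $F_+=F+\frac12\|w\circ\Lambda\|^2$. For large $m$, both $D^3F$ and the first three derivatives of $\Lambda$ have norm at most $2$ there. So $\|D^3F_+\|$ has an absolute bound. These constants do not depend on $A$ once $m$ is large in terms of $A$. We may therefore choose $A$ to dominate them, and choose $m$ afterwards.

Finally, for $|\sigma|\le\ell/4$ the curve (7) has speed $T$. There the Hessian of $F$ is the projection onto $\gamma'^\perp\times\{0\}$. The Hessian of $\frac12\|w\circ\Lambda\|^2$ is the projection onto the orthogonal complement of $\gamma_+'$ within $\mathbb R\gamma'\times\mathbb C^m$. Their sum is the projection required by (V3). ∎

## Appendix B: Proof of Lemma 2

Each use of Lemma 4 adds coordinates. To stay in a fixed dimension, we combine $N$ uses into one block, and then repeatedly insert the block into its own valley. The cost of an insertion will not depend on $N$. Fix a large $m$ with $2^m>m^{3\beta}$, and let $d=2mN+1$, where $N$ is chosen in Step 4.

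**Step 1: The block.** Apply Lemma 4 $N$ times to the trivial valley with infinite core, and magnify the result by $m^{-3N}$. This gives a function $F(s,y)$ on $\mathbb R\times\mathbb R^{d-1}$.

By (4), each term $\psi(\hat\rho)-\frac M2\|z\|^2$ and its gradient are bounded in terms of $m$. The $j$-th term has been magnified by $m^{-3j}$ in total. Summing geometric series, we get $F=\frac M2\|y\|^2+P$, with $P$ and $\nabla P$ bounded independently of $N$. Also $\|\nabla^2P\|\le B+M$.

Replace $P$ by $\omega P$, where $\omega=\chi(2-\|y\|/R)$. For $R\le\|y\|\le2R$, the old and new gradients are both $(0,My)+O(1)$. Up to $O(1/R)$, the new Hessian is a convex combination of the Hessians of $F$ and $\frac M2\|y\|^2$. So the new value of $Q$ is at least $\frac12M^2\|y\|^2-O(R)$. For large $R=R(m)$, the new function is therefore $\frac14$-decelerating, has the same stationary points, and is unchanged near them.

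For $\|y\|\ge3R$, continue it as $\Xi(\|y\|)$, where $\frac12\le\Xi''\le M$ and $\Xi'(u)=u$ for all $u\ge R'=R'(m)$. Magnify by $1/R'$. We obtain a function $U$ and a unit-speed curve $\Gamma\subset\{\|y\|<1\}$ such that:

- $U$ is $\frac14$-decelerating, and $\|\nabla^2U\|\le B'$ for some $B'=B'(m)\ge2$.
- The stationary set of $U$ is $\Gamma$, on which $U=0$. For $\|y\|\ge1$, we have $U=\frac12\|y\|^2+u_0$ with a constant $u_0$.
- The first coordinate of $\Gamma(s)$ is $s/T^N$.
- With $\varrho=m^{-3N}/R'$, the magnification of $(U,\Gamma)$ by $1/\varrho$ satisfies (V1) and (V3) with infinite core.

All the curves used here are helices with bounded derivatives of every order. By induction, each derivative of $U$ of order at least $2$ is bounded, by a constant that may depend on $N$.

**Step 2: Nested tubes.** In this step the implicit constants are absolute, and $\delta>0$ is small. Call a unit-speed $C^\infty$ curve *flat* if $\|\gamma^{(i)}\|\le\delta$ for $2\le i\le k_0$ and $\|\gamma(s)-\gamma(s')\|\ge\min\{|s-s'|/2,20\}$.

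A flat curve has an orthonormal normal frame $E_0$ solving $E_0'=-\gamma'\gamma''^\top E_0$, so $\|E_0'\|\le\delta$. Let $E$ be its mollification at unit scale. Then $\|E\|\le1$, and $E-E_0$ and the first $k_0$ derivatives of $E$ are $O(\delta)$. On the cylinder $Z=\{\|y\|\le4\}$, define the chart
$$\Phi(s,y)=\gamma(s)+E(s)y.$$
Its derivative is within $O(\delta)$ of an orthogonal matrix, and $D^i\Phi=O(\delta)$ for $2\le i\le k_0$. Using Taylor's theorem for $|s-s'|\le40$ and flatness otherwise, we get
$$\|\Phi(p)-\Phi(p')\|\ge\min\{\|p-p'\|/2,1\}.\tag{8}$$
So $\Phi$ is a diffeomorphism onto a closed set. This set contains the unit ball around $\Phi(s,y)$ whenever $\|y\|\le2$.

The curve $\Phi\circ\Gamma$ has speed $1+O(\delta)$. In arc length, its $i$-th derivative is $O(\varrho^{1-i})$, and its chords have length $\gtrsim\min\{|s-s'|,\varrho\}$. Let $\kappa=\delta\varrho/C_*$ for a large absolute $C_*$, and magnify this curve by $1/\kappa$. The result is flat. Its chord condition follows from the curvature bound when $|s-s'|\le1/\delta$, and from the preceding chord bound otherwise.

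Start from the first axis with $\Phi_0$ the identity, and iterate this operation to obtain charts $\Phi_n$. Put
$$\Psi_n=\kappa^n\Phi_n,\qquad Z_n=\Psi_n(Z),\qquad S_n=\Psi_{n-1}^{-1}\circ\Psi_n.$$
The map $S_n$ sends the axis onto $\Gamma$, and sends $Z$ into the $8\kappa$-neighborhood of $\Gamma$. In particular, $Z_n\subset\Psi_{n-1}(\{\|y\|<2\})$. Moreover, $DS_n/\kappa$ is within $O(\delta)$ of an orthogonal matrix, and $D^2S_n=O(\kappa\delta)$.

By (V3), the Hessian of $\kappa^{-2}U\circ S_n$ is within $O(\delta+\kappa/\varrho)=O(\delta)$ of the Hessian of $\frac12\|y\|^2$. Both functions vanish with their gradients on the axis, so
$$\left\|\kappa^{-2}U\circ S_n-\tfrac12\|y\|^2\right\|_{C^2(Z)}=O(\delta).\tag{9}$$

**Step 3: The function $G$.** For $n\ge1$, define on $Z$
$$V_n=\chi(3-\|y\|)\,(U-u_0)+\big(1-\chi(3-\|y\|)\big)\,\kappa^{-2}U\circ S_n.$$
For $\|y\|\le2$ this equals $U-u_0$. For $\|y\|\ge2$, it is within $O(\delta)$ of $\frac12\|y\|^2$ in $C^2$, by (9). Hence $V_n$ is $\frac14$-decelerating, its first two derivatives are $O(B')$, and its stationary set is $\Gamma$.

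Let $K=\bigcap_nZ_n$ and $c_n=u_0\kappa^{2n+2}/(1-\kappa^2)$. Define
$$G=\begin{cases}c_0+U&\text{outside }Z_1,\\c_{n-1}+\kappa^{2n}V_n\circ\Psi_n^{-1}&\text{on }Z_n\setminus Z_{n+1},\ n\ge1,\\0&\text{on }K.\end{cases}$$
Near the boundary of $Z_{n+1}$, the two adjacent formulas both equal $c_n+\kappa^{2n}U\circ\Psi_n^{-1}$. So $G$ is $C^\infty$ outside $K$. It has no stationary points there, because $\Psi_n(\Gamma)\subset Z_{n+1}$.

For $V=V_n$, $\Phi=\Phi_n$ and $v=(D\Phi^\top D\Phi)^{-1}\nabla V$, the chain rule gives
$$Q_{V\circ\Phi^{-1}}\circ\Phi=\nabla^2V[v,v]-\langle\nabla V,(D\Phi)^{-1}D^2\Phi[v,v]\rangle\ge\left(\tfrac14-O(\delta B')\right)\|\nabla V\|^2.$$
We now fix $\delta$, depending on $m$ but not on $N$, so that $G$ is $\frac18$-decelerating outside $K$.

From here on, implicit constants may depend on $N$. Every point of $Z$ is within distance $5$ of $\Gamma$. So every point of $Z_n$ is within $O(\kappa^n)$ of $Z_{n+1}$, and hence of $K$. Conversely, $Z_{n+1}$ contains the ball of radius $\kappa^{n+1}$ around each point of $K$. Thus $r\asymp\kappa^n$ on $Z_n\setminus Z_{n+1}$, and $r\asymp\|y\|$ outside $Z_0$.

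The definition of $G$ now gives $\|D^iG\|\lesssim r^{2-i}$ for $0\le i\le k_0$. In particular, $\nabla G$ is Lipschitz and vanishes on $K$. Lemma 1 supplies the lower bounds on $G$ and $\|\nabla G\|$, and shows that $K$ is connected. This proves the first claim.

**Step 4: The function $\xi$.** For $x\in K$, let $s_n(x)$ be the first coordinate of $\Psi_n^{-1}(x)$. Let $e_n(s)$ be the first coordinate of $S_n(s,0)$. This point moves along $\Gamma$ at speed at most $2\kappa\le1$, so $e_n$ is $T^{-N}$-Lipschitz.

We have $T\ge2^m>m^{3\beta}$, and $\kappa$ equals $m^{-3N}$ times a constant independent of $N$. We can therefore choose $N$ so that
$$T^{-N}\le\kappa^\beta.$$

Put $\xi_0=s_0=x^{(1)}$ and $\xi_n=e_1\circ\dots\circ e_n\circ s_n$. Since $|s_n-e_{n+1}\circ s_{n+1}|\le8\kappa\le1$, we have $|\xi_{n+1}-\xi_n|\le\kappa^{\beta n}$. So the $\xi_n$ converge to a function $\xi$ with $|\xi-\xi_n|\le2\kappa^{\beta n}$. In particular, $|\xi(x)-x^{(1)}|\le2$.

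If $\kappa^{n+1}\le\|x-x'\|<\kappa^n$, then (8) gives $|s_n(x)-s_n(x')|\le2$. Hence
$$|\xi(x)-\xi(x')|\le6\kappa^{\beta n}\lesssim\|x-x'\|^\beta.$$
If $\|x-x'\|\ge1$, then $|\xi(x)-\xi(x')|\le5\|x-x'\|$. Finally, $\xi$ is continuous and unbounded in both directions on the connected set $K$, so $\xi(K)=\mathbb R$. ∎

## Appendix C: Proof of Theorem 4

Take $k_0=4$ and a large $m$ with $m^6<4^{ma}$. Apply Lemma 4 $N$ times to the trivial valley with core $1$. This gives a valley $(F,\gamma)$ in dimension $2mN+1$, with core at least $T^N$. Put $X=m^{3N}$ and $r=\operatorname{dist}(\cdot,\gamma)$. Constants below depend on $m$ but not on $N$.

In the $j$-th application, the set $S$ lies in $\{|x^{(1)}|\le\frac34m^{3j}\}$. So on the two half-spaces $|x^{(1)}|>\frac34X$, the function $F$ is a convex function of the remaining coordinates, and $\gamma$ runs along the first axis. By (7), the first coordinate of $\gamma$ is odd and increasing. Let $\ell$ be the parameter at which it equals $2X$. Then $\ell\ge T^N$ and $\|\gamma(\ell)-\gamma(0)\|\le3X$.

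Fix a small constant $r_0$. By Lemma 1, the nearest-point parameter $s(x)$ is defined on $\{F\le3r_0^2\}$. Extend it to each half-space $\pm x^{(1)}>\frac78X$ as $x^{(1)}$ plus the appropriate constant. For a small constant $\varepsilon>0$, define
$$h(s)=\varepsilon s^2/\ell^2,\qquad\Omega=1-\chi\!\left(F/r_0^2-1\right)\chi\!\left(2-|x^{(1)}|/X\right),\qquad f=F+\Omega\cdot h(s).$$
The function $s$ is defined near the support of $\Omega$, so $f$ is $C^\infty$. It is non-negative and coercive, vanishes at $\gamma(0)$, and has Hessian $O(1)$. We check that $Q_f\ge0$ in three regions.

If $|x^{(1)}|\ge2X$, the Hessian of $f=F+h(s)$ is positive semi-definite, and $\partial_1f\ne0$.

If $|x^{(1)}|\le2X$ and $F\ge r_0^2$, then $\|\nabla F\|\ge r_0$ by Lemma 1. The first two derivatives of $\Omega h(s)$ are $O(\varepsilon)$, so (1) gives $Q_f>0$.

In the remaining region, $f=F+h(s)$, $|s|\le\ell$ and $r\le2r_0$. Put $g=\nabla F$, $e=\nabla s$ and $v=g+h'e$. Differentiating $\nabla F(\gamma(\sigma))=0$ once and $s(\gamma(\sigma))=\sigma$ twice shows that $\nabla^2F\,e$ and $\nabla^2s[e,e]$ vanish on the curve. Lemma 1 and the bounds on third derivatives then give
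$$r/2\le\|g\|\lesssim r,\qquad\|\nabla^2F\,e\|+|\nabla^2s[e,e]|\lesssim r,\qquad|\langle e,g\rangle|\lesssim r^2.$$
Since $|h'|,h''\le2\varepsilon$, we obtain
$$\begin{aligned}Q_f&=\nabla^2F[v,v]+h''\langle e,v\rangle^2+h'\nabla^2s[v,v]\\&\ge\left(\tfrac18-O(\varepsilon)\right)r^2-O(h'^2r)+\tfrac14h''h'^2\\&\ge\tfrac1{32}r^2+h'^2\left(\tfrac14h''-O(h'^2)\right).\end{aligned}$$
Here $h'^2\le2\varepsilon h''$. So for small $\varepsilon$, the last expression is positive except at $\gamma(0)$. Thus all the curves are convex, and $x^*=\gamma(0)$ is the only stationary point.

Start the flow at $\gamma(\ell)$, where $f=\varepsilon$ and $\|\nabla f\|=2\varepsilon/\ell$. Convexity of the curve gives
$$f(x(t))\ge\varepsilon-4\varepsilon^2t/\ell^2\ge\varepsilon/2\qquad\text{for }t\le4^{mN}.$$
Magnify by $1/(3X)$, which preserves time, and divide $f$ by a constant to make it $1$-smooth, which only slows the flow. The initial distance is now at most $1$, and the error is $\gtrsim m^{-6N}$ for all $t\le4^{mN}$.

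Given $t$, take $N=\lceil\log t/(m\log4)\rceil$. The error at time $t$ is then $\gtrsim t^{-6\log m/(m\log4)}$, which exceeds $t^{-a}$ for large $t$ by the choice of $m$. ∎
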